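# Linear hypotheses linking two kinds of well-posedness for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 49K40, 90C31, 54E50

**Keywords:** Equilibrium problem; Well-posedness; Triangle inequality; Cyclic antimonotonicity; Atsuji space

**Abstract.** Bianchi, Kassay and Pini proved that, on a complete metric space and under semicontinuity and boundedness conditions, $T_{vi}$-well-posedness implies $T_{opt}$-well-posedness when the bifunction satisfies the triangle inequality. We determine what can replace this inequality, among all systems of homogeneous linear inequalities between values of the bifunction that hold for every minimization problem.

On a noncompact connected space, a system suffices only if it implies the triangle inequality, even for Lipschitz bifunctions. For bifunctions convex in the second variable, on a noncompact closed convex subset of a reflexive space, a system suffices exactly when it implies the triangle inequality or implies monotonicity.

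Without convexity, a system that does not imply the triangle inequality suffices exactly on Atsuji spaces. For Lipschitz bifunctions we also characterize the spaces on which it suffices. They depend only on the length of the shortest negative cycle that the system allows.

## 1. Introduction

A *bifunction* on a set $D$ is a function $f:D\times D\to\mathbb R$ that vanishes on the diagonal. The associated equilibrium problem (EP) asks for $\bar a\in D$ with $f(\bar a,b)\ge0$ for all $b\in D$. Minimization of $h$ is the case $f(a,b)=h(b)-h(a)$, and saddle point problems and variational inequalities have the same form [1]. From now on $(D,d)$ is a nonempty complete metric space.

Bianchi, Kassay and Pini [2] attached two notions of well-posedness to EP, one taken from optimization and one from variational inequalities. Put
$$g(a)=\inf_{b\in D}f(a,b),\qquad E(\epsilon)=\{a\in D: f(a,b)\ge-\epsilon d(a,b)\ \ \forall b\in D\}.$$

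**Definition 1** (See [2]). EP is *$T_{opt}$-well-posed* if it has a unique solution $\bar a$ and $g(a_k)\to0$ implies $a_k\to\bar a$. It is *$T_{vi}$-well-posed* if it has a solution and $\operatorname{diam}E(\epsilon)\to0$ as $\epsilon\downarrow0$.

**Definition 2.** A bifunction is *regular* if every $f(a,\cdot)$ is lower semicontinuous and bounded below, every $f(\cdot,b)$ is upper semicontinuous, and some $f(\cdot,\hat b)$ is bounded above.

Corollary 2 of [2] states that
$$T_{vi}\text{-well-posedness}\ \Longrightarrow\ T_{opt}\text{-well-posedness}\tag{1.1}$$
for every regular bifunction satisfying the triangle inequality
$$f(a,b)\le f(a,c)+f(c,b),\qquad\forall a,b,c\in D.\tag{TI}$$
The proof rests on the version of Ekeland's principle [3] for bifunctions [4,5].

Condition (TI) is restrictive. If it holds for a *monotone* bifunction, that is, one with $f(a,b)+f(b,a)\le0$, then EP is a minimization problem. Castellani and Giuli [6] showed that, for the nonemptiness of $E(\epsilon)$, it can be weakened to *cyclic antimonotonicity*. This means that $f$ has no *negative cycle*
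$$f(a_1,a_2)+\dots+f(a_{n-1},a_n)+f(a_n,a_1)<0$$
of any length $n$; see [7] for a recent result in this direction.

All three conditions are systems of homogeneous linear inequalities between values of $f$, and all hold for minimization problems. We call any such system a *linear hypothesis*. Which linear hypotheses can take the place of (TI) in (1.1), and on which spaces? The question covers infinite systems, but not nonlinear conditions such as pseudomonotonicity, nor inequalities with error terms involving $d$.

Section 2 shows how to build bifunctions satisfying a hypothesis from a single finite table of values. In Section 3 we consider bifunctions convex in the second variable, on noncompact closed convex subsets of reflexive spaces. There are exactly two weakest linear hypotheses giving (1.1), namely (TI) and monotonicity (Theorem 1).

In Section 4 we drop convexity and answer the question for Lipschitz bifunctions, for every linear hypothesis and every complete metric space (Theorem 2). On noncompact connected spaces, (TI) turns out to be the weakest one (Corollary 1). Finally, Section 5 answers the question under the regularity assumptions of [2] alone (Theorem 3).

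To our knowledge these classifications are new. The closest result to Theorem 3 is due to Revalski and Zhivkov [8], who characterized Atsuji spaces by the equivalence of other notions of well-posedness, for constrained minimization. The sufficiency of monotonicity in Theorem 1 uses a standard regularization argument, known from the Brøndsted–Rockafellar property of monotone operators [9]. Our averaging of finite tables imitates the representation of $\ell_1$-metrics by cuts [10].

## 2. Linear hypotheses

We write $t_+=\max\{t,0\}$, and $B(a,r)$, $B[a,r]$ for open and closed balls. A bifunction is *$L$-Lipschitz* if it is $L$-Lipschitz in each variable.

**Definition 3.** A *linear hypothesis* is a set $\mathcal H$, of any cardinality, of conditions
$$\sum_{i,j=1}^m c_{ij}f(a_i,a_j)\ge0\qquad\text{for all }a_1,\dots,a_m\text{, not necessarily distinct},$$
with real constants $c_{ij}$, each of which holds for all bifunctions of the form $h(b)-h(a)$. We say that $\mathcal H$ *implies* a property if every bifunction satisfying $\mathcal H$, on any set, has it. The *girth* of $\mathcal H$ is the least length of a negative cycle of such a bifunction, and is $\infty$ if there is none.

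**Example 1.** The empty hypothesis and monotonicity have girth $2$. Skew-symmetry, $f(a,b)=-f(b,a)$, has girth $3$. Forbidding negative cycles of length less than $n$ gives girth $n$: on $\mathbb Z/n\mathbb Z$, take $f(i,i+1)=-1$ and let all other off-diagonal values equal $n$. Cyclic antimonotonicity and (TI) have girth $\infty$.

For $\eta>0$, the relaxed inequality
$$f(a,b)\le f(a,c)+f(c,b)+\eta\,[f(a,c)+f(c,a)+f(c,b)+f(b,c)]$$
is also a linear hypothesis. It does not imply (TI), since it holds for $|a-b|^p$ on $\mathbb R$ when $1<2^{p-1}\le1+2\eta$.

It is immediate from the definition that the following operations preserve $\mathcal H$:

- substitution, which turns $f$ into $f(\varphi(a),\varphi(b))$ for an arbitrary map $\varphi$;
- pointwise convergent sums and integrals with nonnegative weights;
- addition of $h(b)-h(a)$.

The counterexamples of Sections 3–5 are obtained by these operations from the models in the next lemma. They therefore satisfy $\mathcal H$ automatically.

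**Lemma 1.** *Let $\mathcal H$ be a linear hypothesis.*

(i) *If $\mathcal H$ does not imply (TI), it is satisfied by a bifunction $P$ on $\{1,2,3\}$ with*
$$P(1,2)=P(2,3)=0,\qquad P(1,3)=1.\tag{2.1}$$

(ii) *If $\mathcal H$ has girth $n<\infty$, it is satisfied by a bifunction $P$ on $\{1,\dots,n\}$ with $P(i,i+1)=-1$ for all $i$, where $n+1$ stands for $1$.*

(iii) *If $\mathcal H$ does not imply monotonicity, it is satisfied by $(s,t)\mapsto(t-s)_+$ on $\mathbb R$.*

**Proof.** (i) By substitution we get $P$ with $P(1,3)>P(1,2)+P(2,3)$. Add a term $h(j)-h(i)$ that makes the last two values vanish, and rescale.

(ii) By substitution and rescaling we get $\sum_iP(i,i+1)=-n$. The numbers $-1-P(i,i+1)$ have sum zero, so they can be written as $h(i+1)-h(i)$. Add $h(j)-h(i)$.

(iii) In the same way we get $Q$ on $\{1,2\}$ with $Q(1,2)=1$ and $Q(2,1)=0$. Let $\ell_u(s)=1$ for $s\le u$ and $\ell_u(s)=2$ for $s>u$. Then $\int_{\mathbb R}Q(\ell_u(s),\ell_u(t))\,du=(t-s)_+$. □

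A bifunction $P$ on $\{1,\dots,n\}$ extends to $[1,n]$ by
$$\widehat P(s,t)=\int_0^1P(\lfloor s+u\rfloor,\lfloor t+u\rfloor)\,du.$$
This extension preserves $\mathcal H$. If $|P|\le C$, then $|\widehat P|\le C$. Moreover $\widehat P$ is $2C$-Lipschitz, because $\lfloor s+u\rfloor\ne\lfloor s'+u\rfloor$ only on a set of measure at most $|s-s'|$.

We shall glue such models by sums
$$\sum_kF_k(\varphi_k(a),\varphi_k(b)),\tag{2.2}$$
where the $F_k$ are bifunctions, $\varphi_k$ is constant outside a set $U_k$, and the $U_k$ are pairwise disjoint. At most two terms are nonzero at any pair $(a,b)$, and changing one variable alters at most two terms. Hence the sum is $2L$-Lipschitz if every term is $L$-Lipschitz.

To find the sets $U_k$ we use completeness of $D$. A sequence without cluster points is not totally bounded. It therefore has a subsequence whose terms are uniformly separated from each other and from any prescribed point.

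**Lemma 2.** (i) *Suppose that $o$ solves EP and that, for some $\kappa>0$,*
$$\text{every }a\ne o\text{ admits }b\ne a\text{ with }f(a,b)\le-\kappa d(a,b).\tag{2.3}$$
*If $g(a_k)\to0$ along a sequence that does not converge to $o$, then (1.1) fails.*

(ii) *Suppose that (1.1) fails for a regular $f$, and let $\bar a$ be a solution. Then there are $\alpha,\epsilon>0$, positive numbers $\delta_k\to0$ and a sequence $\{a_k\}$ without cluster points such that*
$$f(a_k,\cdot)\ge-\delta_k,\qquad d(a_k,\bar a)\ge\alpha,\qquad E(\epsilon)\subseteq B(\bar a,\alpha/2).\tag{2.4}$$

**Proof.** (i) We have $E(\epsilon)=\{o\}$ for $0<\epsilon<\kappa$, so EP is $T_{vi}$-well-posed. The sequence shows that it is not $T_{opt}$-well-posed.

(ii) Every solution belongs to every $E(\epsilon)$, so $\bar a$ is the only one. Since EP is not $T_{opt}$-well-posed, some sequence with $g(a_k)\to0$ stays at distance at least $\alpha>0$ from $\bar a$. By upper semicontinuity, a cluster point would be a second solution. Finally, choose $\epsilon$ with $\operatorname{diam}E(\epsilon)<\alpha/2$. □

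## 3. Well-posedness under convexity

We begin with a model on the half-line.

**Lemma 3.** *Suppose that a linear hypothesis $\mathcal H$ implies neither (TI) nor monotonicity. Then it is satisfied by a locally Lipschitz bifunction $F$ on $[0,\infty)$ such that*

(i) *$F(s,\cdot)$ is convex and nondecreasing for every $s$;*

(ii) *for every $s>0$, $F(s,t)=t-s$ for all $t$ in a left neighbourhood of $s$;*

(iii) *$F(k+1/k,0)=-1/k$ for every integer $k\ge1$.*

**Proof.** Take $P$ as in (2.1) and put $\beta=P(3,1)-P(3,2)-P(2,1)$. Let $x$ and $y$ be the indicator functions of $\{1\}$ and $\{3\}$. Checking the nine pairs gives
$$P(i,j)=x(i)y(j)+\beta y(i)x(j)+P(2,1)(1-x(i))x(j)+P(3,2)y(i)(1-y(j)).$$
For $k\ge1$, let $u$ and $v$ be independent and uniformly distributed on $[k-1,k]$ and $[k,k+1/k]$. Give $s$ the label $3$ if $s\le u$, the label $2$ if $u<s\le v$, and the label $1$ if $s>v$. Substituting these labels in $P$ and averaging, we obtain
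$$\begin{aligned}G_k(s,t)={}&x_k(s)y_k(t)+\beta y_k(s)x_k(t)\\&+P(2,1)(x_k(t)-x_k(s))_++P(3,2)(y_k(s)-y_k(t))_+,\end{aligned}$$
where
$$x_k(s)=\min\{1,k(s-k)_+\},\qquad y_k(s)=\min\{1,(k-s)_+\}.$$
Since $G_k$ vanishes on $[0,k-1]^2$, the sum $G=\sum_kG_k$ is locally finite.

The points $k$ and $k+1/k$ divide $[0,\infty)$ into consecutive intervals $I_1,I_2,\dots$. On each of them all $x_k,y_k$ are affine, and only finitely many are nonconstant. Thus $G(s,\cdot)$ is affine on $I_i\cap[s,\infty)$, with slope in some interval $[-C_i,C_i]$ independent of $s$. Let $H$ be continuous with slope $C_i+2\sum_{j<i}C_j$ on $I_i$, and set
$$F(s,t)=t-s+G(s,t)+(H(t)-H(s))_+.$$
This bifunction is locally Lipschitz, and it satisfies $\mathcal H$ by Lemma 1(iii).

On $I_i\cap[s,\infty)$ the slope of $F(s,\cdot)$ lies between $1+2\sum_{j<i}C_j$ and $1+2\sum_{j\le i}C_j$. To the right of $s$ the slopes are therefore nondecreasing and at least $1$. For $t\le s$,
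$$F(s,t)=t-s+\sum_kx_k(s)y_k(t),\tag{3.1}$$
so the slope on $[k-1,k]\cap[0,s]$ is $1-x_k(s)$. These numbers lie in $[0,1]$ and are nondecreasing in $k$. This proves (i).

If $m-1<s\le m$, then $x_m(s)=0$, so the slope on $[m-1,s]$ is $1$. Since $F(s,s)=0$, this gives (ii). Finally, $x_j(k+1/k)$ equals $1$ for $j\le k$ and $0$ for $j>k$, so (iii) follows from (3.1). □

The next lemma, a standard fact, lets us transfer the model to $D$.

**Lemma 4.** *Let $D$ be a noncompact closed convex subset of a reflexive Banach space, with $0\in D$. There is a locally Lipschitz convex function $\tau$ from $D$ onto $[0,\infty)$ such that $\tau(0)=0$ and $\tau(a)\ge\|a\|$.*

**Proof.** If $D$ is unbounded, take the norm. Otherwise, since $D$ is not totally bounded, there is $c>0$ such that no finite-dimensional subspace is within distance $c$ of all points of $D$. Choose inductively $z_k\in D$ and norm-one functionals $z_k^*$ with $z_k^*(z_k)>c$ and $z_k^*(z_j)=0$ for $j<k$.

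Along a subsequence, $z_k^*$ converges weakly, and the limit vanishes at every $z_j$. Subtracting it, we may assume that $z_k^*\to0$ weakly and $\|z_k^*\|\le2$. Then the sum in
$$\tau(a)=\|a\|+\sum_kk\,(z_k^*(a)-c/2)_+$$
is locally finite, and $\tau(z_k)\ge kc/2$. As $D$ is connected, $\tau(D)=[0,\infty)$. □

**Theorem 1.** *Let $D$ be a noncompact closed convex subset of a reflexive Banach space, and let $\mathcal H$ be a linear hypothesis. The following are equivalent:*

(i) *(1.1) holds for every regular bifunction on $D$ that satisfies $\mathcal H$ and is convex in its second variable;*

(ii) *$\mathcal H$ implies (TI), or $\mathcal H$ implies monotonicity.*

*When (ii) fails, there is a locally Lipschitz counterexample to (i).*

**Proof.** Suppose that (ii) fails. After a translation, $0\in D$. Put
$$f(a,b)=F(\tau(a),\tau(b)),$$
with $F$ and $\tau$ from Lemmas 3 and 4. This bifunction is locally Lipschitz. By Lemma 3(i), $f(a,\cdot)$ is convex and $g(a)=f(a,0)\le0$. Hence $f$ is regular and $0$ is a solution.

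Let $a\ne0$ and $b=(1-\lambda)a$ with $\lambda>0$ small. By Lemma 3(ii) and convexity of $\tau$,
$$f(a,b)=\tau(b)-\tau(a)\le-\lambda\tau(a)\le-\|a-b\|,$$
which is (2.3). Points $a_k$ with $\tau(a_k)=k+1/k$ do not converge to $0$, and $g(a_k)=-1/k$. By Lemma 2(i), (1.1) fails.

Conversely, under (TI) we apply [2, Corollary 2]. For monotone $f$ we use the following existence theorem [1, Theorem 1]: on a nonempty weakly compact convex set, EP is solvable for every monotone bifunction that is convex and lower semicontinuous in its second variable and upper semicontinuous along segments in its first.

Let $g(a)\ge-\epsilon^2$. Apply this theorem on $D\cap B[a,2\epsilon]$ to
$$\tilde f(z,b)=f(z,b)+\epsilon\|b-a\|-\epsilon\|z-a\|,$$
and let $z$ be a solution. Taking $b=a$ gives
$$\epsilon\|z-a\|\le f(z,a)\le-f(a,z)\le\epsilon^2.$$
So $\|z-a\|\le\epsilon$, and $z$ is a local, hence global, minimizer of the convex function $\tilde f(z,\cdot)$ on $D$. It follows that $z\in E(\epsilon)$. Thus $\|a-\bar a\|\le\epsilon+\operatorname{diam}E(\epsilon)$ for any solution $\bar a$, which proves (1.1). □

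The bifunction $d$ satisfies (TI) and is not monotone, while $-d$ is monotone and violates (TI). Consequently, no linear hypothesis that generalizes both conditions yields (1.1) in the setting of Theorem 1.

## 4. Well-posedness under a Lipschitz condition

We return to a general complete metric space. For a finite set $S$, let $\operatorname{sep}S$ be the least distance between two distinct points of $S$. Put
$$\operatorname{An}(a,r,K)=\{b\in D:r<d(a,b)\le Kr\}.$$

**Definition 4.** For an integer $n\ge2$, the space $D$ has *property $(A_n)$* if a sequence $\{a_k\}$ has a cluster point whenever $a_k\in S_k$ for $n$-point sets $S_k$ with
$$\operatorname{diam}S_k\to0,\qquad\sup_k\frac{\operatorname{diam}S_k}{\operatorname{sep}S_k}<\infty.$$
It has *property $(A_\infty)$* if, for every $o\in D$, every $K>1$, every sequence $\{a_k\}$ without cluster points and all positive $\delta_k\to0$, there are $k$ and $r$ with
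$$\delta_k\le r<d(a_k,o),\qquad\operatorname{An}(a_k,r,K)=\emptyset.$$

Property $(A_2)$ is a known description of *Atsuji spaces*, those on which every continuous real function is uniformly continuous [11]. The failure of $(A_\infty)$ is a form of uniform perfectness [12] along a sequence. Deleting a point from each $S_k$ shows that $(A_n)$ implies $(A_{n+1})$.

**Lemma 5.** *Let $D$ have $(A_n)$ with $n<\infty$. Let $\{a_k\}$ have no cluster point, $0<\delta_k\to0$, $K>1$ and $\theta>0$. For all large $k$ there is $r_k\in[\delta_k,(2K)^{n-2}\delta_k]$ such that $\operatorname{An}(a_k,r_k,K)=\emptyset$ and every $n$-point set $S\subseteq B[a_k,r_k]$ satisfies $\operatorname{sep}S<\theta\operatorname{diam}S$. In particular, $D$ has $(A_\infty)$.*

**Proof.** Suppose that the annuli $\operatorname{An}(a_k,(2K)^{i}\delta_k,K)$, $0\le i\le n-2$, are all nonempty. Form $S_k$ from $a_k$ and one point of each. The distances of these $n$ points from $a_k$ differ by at least $\delta_k$, so
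$$\operatorname{sep}S_k\ge\delta_k,\qquad\operatorname{diam}S_k\le(2K)^{n-1}\delta_k.$$
By $(A_n)$ this happens for only finitely many $k$, which gives $r_k$. Since $r_k\to0$, a failure of the second assertion for infinitely many $k$ would also contradict $(A_n)$. Finally, for any $o$ we have $r_k<d(a_k,o)$ for large $k$, because $o$ is not a cluster point. □

We need two forms of Ekeland's principle. The first is a case of the result of [6], included with its short proof. The second requires only the absence of short negative cycles.

**Lemma 6.** *Let $f$ be an $L$-Lipschitz bifunction on a nonempty bounded complete metric space $Y$, and let $\epsilon>0$. Assume one of the following:*

(i) *$f$ has no negative cycle;*

(ii) *$f$ has no negative cycle of length less than $n$, and every $n$-point set $S\subseteq Y$ satisfies $\operatorname{sep}S<\eta^n\operatorname{diam}S$, where $n\ge2$, $0<\eta\le1/4$ and $4L\eta\le\epsilon$.*

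*Then some $z\in Y$ satisfies $f(z,b)\ge-\epsilon d(z,b)$ for all $b\in Y$.*

**Proof.** Under (i), fix $y_0$ and let $h(b)$ be the infimum of $\sum_{i<m}f(y_i,y_{i+1})$ over all finite chains from $y_0$ to $y_m=b$. Closing the chain shows that $h(b)\ge-f(b,y_0)$. Extending it shows that
$$h(b)-h(a)\le f(a,b)\le Ld(a,b).$$
So $h$ is Lipschitz and bounded, and Ekeland's principle for $h$ gives $z$.

Under (ii), we claim that every nonempty closed $Z\subseteq Y$ contains a nonempty closed $Z'$ with $\operatorname{diam}Z'\le\frac12\operatorname{diam}Z$ and
$$f(a,b)\ge-\epsilon d(a,b),\qquad\forall a\in Z',\ b\in Z\setminus Z'.\tag{4.1}$$
We may assume that $\Delta=\operatorname{diam}Z>0$. Choose sets $N_1\subseteq\dots\subseteq N_n\subseteq Z$ such that $N_j$ is maximal among the subsets with mutual distances at least $\eta^j\Delta$. By assumption each has fewer than $n$ points, so $N_j=N_{j+1}=:N$ for some $j$. Put $r=\eta^j\Delta$. The points of $N$ are at least $r$ apart, and every point of $Z$ is within $\eta r$ of $N$.

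Some $x\in N$ satisfies $f(x,y)\ge0$ for all $y\in N$. Otherwise, following negative values would produce a negative cycle of length at most $|N|<n$. Set $Z'=Z\cap B[x,\eta r]$, which has the required diameter. If $a\in Z'$ and $b\in Z\setminus Z'$, then $b$ is within $\eta r$ of some $y\in N\setminus\{x\}$. Therefore
$$f(a,b)\ge-2L\eta r,\qquad d(a,b)\ge(1-2\eta)r\ge r/2,$$
and (4.1) follows.

Iterating the claim from $Y$ gives nested closed sets whose intersection is a single point $z$. Every $b\ne z$ is removed at some step, and (4.1) at that step gives the conclusion. □

We now construct counterexamples, first for finite girth.

**Proposition 1.** *If a linear hypothesis $\mathcal H$ has girth $n<\infty$ and $D$ fails $(A_n)$, then (1.1) fails for some regular Lipschitz bifunction on $D$ satisfying $\mathcal H$.*

**Proof.** Let the sets $S_k=\{a_{k,1},\dots,a_{k,n}\}$ witness the failure, with $\delta_k=\operatorname{sep}S_k$ and $\operatorname{diam}S_k\le K\delta_k$. Fix $o\in D$. Passing to a subsequence, we may assume that $\{o\},S_1,S_2,\dots$ are at mutual distances at least $\alpha>0$ and that $\delta_k\le\alpha/2$.

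The sets $U_k=\{a:d(a,S_k)<\delta_k/2\}$ are disjoint. The function
$$\varphi_k(a)=1+\sum_{i=1}^n(i-1)\big(1-2d(a,a_{k,i})/\delta_k\big)_+$$
takes values in $[1,n]$, equals $i$ at $a_{k,i}$ and $1$ outside $U_k$, and is $(n^2/\delta_k)$-Lipschitz. Take $P$ from Lemma 1(ii), let $C=\max|P|$, and put
$$q(a,b)=\sum_k\delta_k\widehat P(\varphi_k(a),\varphi_k(b)).$$
This sum has the form (2.2), so it is $L$-Lipschitz with $L=4Cn^2$.

On the closed set $Z=\{o\}\cup\bigcup_kS_k$, define $v(o)=0$ and $v=\delta_k$ on $S_k$. The function
$$w(a)=\inf_{z\in Z}\,[v(z)+d(a,z)]$$
is nonnegative and $1$-Lipschitz. It satisfies $w(o)=0$, $w\ge\delta_k$ on $U_k$, and $w=\delta_k$ on $S_k$. Hence $|q(a,b)|\le C(w(a)+w(b))$. With $M=2L+2$, set
$$f(a,b)=q(a,b)+M(w(b)-w(a)).$$
Then $g(a)\ge-(M+C)w(a)$ and $f(\cdot,o)\le0$. So $f$ is regular, $o$ is a solution, and $g(a_{k,1})\to0$.

It remains to check (2.3). For points of $S_k$,
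$$f(a_{k,i},a_{k,i+1})=-\delta_k\le-d(a_{k,i},a_{k,i+1})/K.$$
For $a\notin Z$, choose $z\in Z$ with $v(z)+d(a,z)\le w(a)+\frac12d(a,Z)$. Then $w(z)\le v(z)\le w(a)-\frac12d(a,z)$, so
$$f(a,z)\le(L-M/2)\,d(a,z)=-d(a,z).$$
Lemma 2(i) completes the proof. □

For infinite girth no cycles are available. Instead we use a violation of (TI) at every scale between $\delta_k$ and $d(a_k,o)$.

**Proposition 2.** *Suppose that a linear hypothesis $\mathcal H$ has girth $\infty$ and does not imply (TI), and that $D$ fails $(A_\infty)$. Then (1.1) fails for some regular Lipschitz bifunction on $D$ satisfying $\mathcal H$.*

**Proof.** Let $o,K,\{a_k\},\{\delta_k\}$ witness the failure. After passing to a subsequence, there is $c\in(0,1/2]$ such that the radii $\rho_k=c\,d(a_k,o)$ are positive and the balls $U_k=B(a_k,\rho_k)$ are disjoint. Indeed, if the sequence is bounded, take a separated subsequence and a small $c$. If it is unbounded, arrange that $d(a_{k+1},o)\ge3d(a_k,o)>0$ and take $c=1/2$.

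Take $P$ as in (2.1). The cycles $(1,2)$, $(2,3)$ and $(1,2,3)$ are not negative, so $P\ge0$. Put $R=2K$. For $u>0$, let $\ell_u$ equal $1$ on $[0,u)$, $2$ on $[u,Ru)$ and $3$ on $[Ru,\infty)$. For $s,t\ge0$ define
$$\psi_k(s,t)=R\int_{\delta_k}^\infty P(\ell_u(s),\ell_u(t))\,du\ \ge0.$$
The integrand vanishes for $u>\max\{s,t\}$. Also, $\ell_u(s)\ne\ell_u(s')$ only on a set of measure at most $2|s-s'|$, so the $\psi_k$ have a common Lipschitz constant. By (2.1),
$$\psi_k(s,t)=\big(t-R\max\{s,\delta_k\}\big)_+\qquad\text{for }s\le t.\tag{4.2}$$
Let $\varphi_k(a)=\min\{d(a,a_k),\rho_k\}$ and $\lambda=6+1/c$, and set
$$h(a)=d(a,o)+6\sum_k(\rho_k-\varphi_k(a)),$$
$$f(a,b)=h(b)-h(a)+\lambda\sum_k\psi_k(\varphi_k(a),\varphi_k(b)).$$
Since the $U_k$ are disjoint, $f$ is Lipschitz. We have $f(a,\cdot)\ge-h(a)$, and in particular $o$ is a solution.

If $a$ lies in no $U_k$, then $f(a,o)=-d(a,o)$. If $a\in U_k$ and $s=d(a,a_k)$, then
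$$h(a)\ge\lambda\rho_k-7s\ge\lambda(\rho_k-s)\ge\lambda\psi_k(s,\rho_k).$$
Thus $f(\cdot,o)\le0$, and $f$ is regular.

For every $b$ we have $d(b,o)-d(a_k,o)\ge-\varphi_k(b)/c$, and hence $h(b)-h(a_k)\ge-\lambda\varphi_k(b)$. By (4.2),
$$f(a_k,b)\ge-\lambda\varphi_k(b)+\lambda(\varphi_k(b)-R\delta_k)_+\ge-\lambda R\delta_k.$$
So $g(a_k)\to0$.

Finally we check (2.3) with $\kappa=1$. Outside the balls, take $b=o$. Let $a\in U_k$, $s=d(a,a_k)$ and $m=\max\{s,\delta_k\}$. If $Rm\ge\rho_k$, then (4.2) gives $f(a,o)=-h(a)\le-d(a,o)$.

Otherwise $\delta_k\le2m<d(a_k,o)$, so there is $b\in\operatorname{An}(a_k,2m,K)$. The number $t=d(b,a_k)$ satisfies $2s<t\le Rm<\rho_k$. Hence $b\in U_k\setminus\{a\}$, $\psi_k(s,t)=0$ and $d(a,b)\le s+t\le3(t-s)$. Therefore
$$f(a,b)=h(b)-h(a)\le d(a,b)-6(t-s)\le-d(a,b),$$
and Lemma 2(i) applies. □

**Theorem 2.** *Let $D$ be a complete metric space. Let $\mathcal H$ be a linear hypothesis that does not imply (TI), with girth $n\in\{2,3,\dots,\infty\}$. Then (1.1) holds for all regular Lipschitz bifunctions on $D$ satisfying $\mathcal H$ if and only if $D$ has $(A_n)$.*

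**Proof.** Necessity follows from Propositions 1 and 2.

Assume $(A_n)$, and suppose that (1.1) fails for a regular $L$-Lipschitz $f$ satisfying $\mathcal H$. Take the data in (2.4), and choose $K\ge2$ with $(K-1)\epsilon\ge L+1$. There are $k$ and $r\in[\delta_k,d(a_k,\bar a))$ such that $\operatorname{An}(a_k,r,K)$ is empty and Lemma 6 applies to $Y=B[a_k,r]$. For $n=\infty$ this is Definition 4. For $n<\infty$ it is Lemma 5 with $\theta=\eta^n$, where $\eta$ is chosen as in Lemma 6(ii).

Let $z\in Y$ be given by Lemma 6. If $b\notin Y$, then $d(z,b)\ge(K-1)r$, and
$$f(z,b)\ge f(a_k,b)-Lr\ge-(L+1)r\ge-\epsilon d(z,b).$$
Thus $z\in E(\epsilon)$. But $\bar a\notin Y$, so $d(a_k,\bar a)>Kr\ge2r$. Hence $d(z,\bar a)>\frac12d(a_k,\bar a)\ge\alpha/2$, contrary to (2.4). □

The classes of spaces in Theorem 2 are all different.

**Example 2.** The subset $\{k+i4^{-k}:k\ge n,\ 0\le i<n\}$ of $\mathbb R$, with $k,i$ integers, fails $(A_n)$. It has $(A_{n+1})$, since it has no $(n+1)$-point subsets of small diameter. The set $\{k+i4^{-k}:k\ge1,\ 0\le i<k\}$ fails $(A_n)$ for every finite $n$. It has $(A_\infty)$, since $\operatorname{An}(a,1/(2K),K)$ is empty for all large $a$.

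**Corollary 1.** *Let $D$ be a noncompact connected complete metric space. A linear hypothesis yields (1.1) for all regular Lipschitz bifunctions on $D$ if and only if it implies (TI).*

**Proof.** Sufficiency is [2, Corollary 2]. For necessity, take a sequence $\{a_k\}$ without cluster points and any $o\in D$. By connectedness, $d(a_k,\cdot)$ takes every value in $[0,d(a_k,o)]$. So $(A_\infty)$ fails, and by Lemma 5 every $(A_n)$ fails. Apply Theorem 2. □

In particular, neither cyclic antimonotonicity nor the relaxed inequality of Example 1, however small $\eta$ is, can replace (TI) on $\mathbb R$ or on the unit ball of an infinite-dimensional Banach space.

The same construction shows that the condition of [6] is the weakest linear hypothesis for its own purpose.

**Corollary 2.** *Let $D$ be an infinite bounded complete metric space and $\mathcal H$ a linear hypothesis. Then $E(\epsilon)\ne\emptyset$ for all $\epsilon>0$ and all Lipschitz bifunctions on $D$ satisfying $\mathcal H$ if and only if $\mathcal H$ implies cyclic antimonotonicity.*

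**Proof.** Sufficiency is Lemma 6(i). If the girth is $n<\infty$, define $f$ as in Proposition 1, using a single $n$-point set $S_1$ and $Z=S_1$. The verification of (2.3) now applies to every point of $D$, so $E(\epsilon)=\emptyset$ for small $\epsilon$. □

## 5. Well-posedness under semicontinuity

When only the regularity of [2] is assumed, the girth no longer matters. A linear hypothesis that does not imply (TI) gives (1.1) on the same spaces as the empty hypothesis.

**Theorem 3.** *Let $D$ be a complete metric space and $\mathcal H$ a linear hypothesis. Then (1.1) holds for all regular bifunctions on $D$ satisfying $\mathcal H$ if and only if $\mathcal H$ implies (TI) or $D$ is an Atsuji space. In every other case there is a locally Lipschitz counterexample.*

**Proof.** The case of (TI) is [2, Corollary 2]. Let $D$ have $(A_2)$, suppose that (1.1) fails, and take the data in (2.4). By $(A_2)$ there is $\gamma>0$ such that, for large $k$, $d(a_k,b)\ge\gamma$ for all $b\ne a_k$. Then $a_k\in E(\delta_k/\gamma)\subseteq E(\epsilon)$ for large $k$, a contradiction.

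Now suppose that $\mathcal H$ does not imply (TI) and that $(A_2)$ fails. For girth $2$, Proposition 1 applies. Otherwise the bifunction $P$ in (2.1) satisfies $P(2,1),P(3,2)\ge0$ and $P(3,1)\ge-1$. Hence, for $\sigma\in[1,3]$,
$$\widehat P(\sigma,3)=(2-\sigma)_+,\qquad\widehat P(3,\sigma)\ge-(2-\sigma)_+,\qquad\widehat P(1,\sigma)\ge0,\tag{5.1}$$
and $\widehat P(\sigma,2)=0$ for $\sigma\le2$.

Fix $o\in D$. Choose $a_k\ne b_k$ such that $o,a_1,a_2,\dots$ are at mutual distances at least $\alpha>0$, while $\delta_k=d(a_k,b_k)\le\alpha/5$ and $\delta_k\to0$. Put
$$U_k=B(a_k,2\delta_k),\qquad\lambda_k=d(a_k,o),\qquad\varphi_k(a)=\min\{3,\,1+d(a,a_k)/\delta_k\},$$
$$h(a)=d(a,o)+6\sum_k(\delta_k-d(a,a_k))_+,$$
$$f(a,b)=h(b)-h(a)+\sum_k\lambda_k\widehat P(\varphi_k(a),\varphi_k(b)).$$
The balls $U_k$ are uniformly separated, so the sums are locally finite and $f$ is locally Lipschitz.

For $a\in U_k$ and $s=d(a,a_k)$,
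$$\lambda_k(2-\varphi_k(a))_+=\lambda_k(1-s/\delta_k)_+\le\lambda_k-s\le h(a).$$
By (5.1), $f(a,o)\le0\le f(o,a)$. These inequalities also hold outside the balls, so $o$ is a solution. Unless $a$ and $b$ lie in the same $U_k$,
$$f(a,b)=f(a,o)+f(o,b)\ge f(a,o).$$
Since $f$ is bounded on each $U_k\times U_k$, it is regular. Moreover $f(a_k,o)=-6\delta_k$, and $f(a_k,b)\ge h(b)-h(a_k)\ge-8\delta_k$ for $b\in U_k$. Thus $g(a_k)\to0$.

We verify (2.3) with $\kappa=1/6$. Outside the balls, $f(a,o)=-d(a,o)$. Let $a\in U_k$ and $s=d(a,a_k)$. If $s\le\delta_k/2$, then $0<d(a,b_k)\le3(\delta_k-s)$, and
$$f(a,b_k)=h(b_k)-h(a)\le d(a,b_k)-6(\delta_k-s)\le-d(a,b_k).$$
If $s>\delta_k/2$, we use $d(a,o)\ge\lambda_k-2\delta_k\ge3\lambda_k/5$ to obtain
$$f(a,o)\le-d(a,o)+\lambda_k/2\le-d(a,o)/6.$$
By Lemma 2(i), (1.1) fails. □
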